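# A Sharp Threshold for the Spike Variance of the Cumulative Ordered Spike-and-Slab Prior in Joint Latent Space Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The cumulative ordered spike-and-slab (COSS) prior estimates the dimension of a joint latent space model by counting the latent columns assigned to the slab. It is implemented with a small positive spike variance $\theta_0$, while its theory sets $\theta_0$ to zero. We show that this difference is decisive. For any small fixed $\theta_0>0$, the posterior eventually activates every column it can, whatever the true dimension. For $n$ nodes and $O(n^{1/2-\epsilon})$ attributes, we locate the transition exactly. It occurs at $\theta_c=\lambda_{\max}(V)^{-1/2}$, where $V$ is the matrix of edge variances. Above $\theta_c$ the posterior selects the largest admissible dimension. Below $\theta_c$ it selects the true one, and we determine the exact exponent of the probability of each larger dimension. In the latter regime the posterior also finds a weak Gaussian dimension down to the information-theoretic limit. The choice $\theta_0=c/\sqrt n$ is always valid for $c<2$, and the constant 2 cannot be increased.

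## 1 Introduction

Latent space models explain the ties in a network through unobserved positions of its nodes (Hoff et al., 2002). Joint latent space models let the same positions generate node attributes (Zhang et al., 2022). The number of latent dimensions is then a scientific conclusion in its own right, since each dimension is read as a distinct trait.

Ordered spike-and-slab priors infer this number in a single posterior computation. The analyst supplies more columns than needed, and the prior is expected to assign the surplus to a spike. The approach goes back to the cumulative shrinkage process of Legramanti et al. (2020). Loyal and Chen (2025) developed a version for network eigenmodels. Lv, Tang and Zhang (2025) introduced the COSS prior for joint models, and Zhou et al. (2026) carried it to item response models.

The available guarantees do not cover the prior in use. Lv et al. (2025) bound the posterior dimension by a constant multiple of the truth, and exclude underestimation for truncated priors. Their proofs use a spike at zero and a hyperparameter of size $\exp(cn\log n)$, whereas their computations use a spike variance of 0.1. Exact rank selection is known in sparse factor models, with penalties that grow with the problem size (Gao and Zhou, 2015; Ohn et al., 2023). Kowal and Canale (2023) discuss sensitivity to hyperparameters, and Narisetty and He (2014) use shrinking spikes in regression. To our knowledge, the spike variances that allow dimension selection in a network model have not been determined.

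In this work we determine them. A superfluous column is nearly invisible to the likelihood while its variance is below a critical value $\theta_c\asymp n^{-1/2}$. Above that value, it costs about $n$ in log marginal likelihood. An inverse-gamma slab can fall below $\theta_c$ at a cost of order $\sqrt n$, but a spike cannot move. Once $\theta_0>\theta_c$, the posterior therefore assigns the empty columns to the *slab*.

The value $\theta_c$ is a transition of the kind found by Baik et al. (2005). For matrices with homogeneous Gaussian noise, detection limits are due to Perry et al. (2018) and El Alaoui et al. (2020), among others. Pourkamali and Macris (2021) and Niu et al. (2025) computed mismatched free energies. For block-structured noise the threshold was studied by Guionnet et al. (2022), Pak et al. (2023) and Mergny et al. (2024). De and Kunisky (2025) proved lower bounds for general variance profiles. All of these works take the background as known. Here it depends on order $n$ unknown parameters through a logistic link, and these must be integrated out with error $o(\sqrt n)$.

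Our contributions are three-fold:

1. We prove that a fixed spike variance makes the COSS posterior inconsistent.
2. We find the sharp threshold for consistency and the exact posterior penalty per superfluous dimension.
3. We show that, below this threshold, the posterior detects a weak dimension at the optimal signal strength.

Sections 2 and 3 describe the model and the prior. Section 4 states the results, and Section 5 concludes. The Supplementary Material contains the proofs.

## 2 The Joint Latent Space Model

We observe a symmetric adjacency matrix $A\in\{0,1\}^{n\times n}$ and attributes $Y\in\mathbb R^{n\times q}$, where $q=0$ is allowed. The latent matrix $Z\in\mathbb R^{n\times k}$ has rows $z_i$ and columns $Z_h$. All observations are independent given the parameters.

**Network Model.** For $i<j$, the edge $A_{ij}$ is Bernoulli with log-odds
$$\Theta_{ij}=\alpha_i+\alpha_j+z_i^\top z_j .$$

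**Node Attribute Model.** Let $\Theta^Y_{ij}=\gamma_j+\beta_j^\top z_i$, and let $B$ have rows $\beta_j$. The attribute $Y_{ij}$ is either $N(\Theta^Y_{ij},1)$ or Bernoulli with log-odds $\Theta^Y_{ij}$.

Under the true law $\mathbb P_0$, the parameters are deterministic arrays $(\alpha_0,Z_0,\gamma_0,B_0)$ with $k_0\ge1$ latent columns. We assume throughout that their entries are uniformly bounded and that, for a constant $\lambda_0>0$,
$$\mathbf 1^\top Z_0=0,\qquad Z_0^\top Z_0\succeq n\lambda_0I .$$
Write $\Theta_0$ for the true log-odds and $p_{ij}$ for the true edge probabilities. Define
$$V_{ij}=p_{ij}(1-p_{ij})\quad(i\ne j),\qquad V_{ii}=0,\qquad \theta_c=\lambda_{\max}(V)^{-1/2}\asymp n^{-1/2}.$$

## 3 Dimension Selection via Cumulative Shrinkage

We use the prior of Lv et al. (2025). The entries of $\alpha$, $\gamma$ and $B$ are independent centered Gaussians, and
$$z_{ih}\mid\theta_h\sim N(0,\theta_h),\qquad \theta_h\mid\pi_h\sim(1-\pi_h)\,\mathrm{IG}(a_\theta,b_\theta)+\pi_h\delta_{\theta_0},\qquad \pi_h=1-\prod_{l\le h}(1-v_l).$$
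Here $v_1\sim\mathrm{Beta}(\kappa,1)$, $v_l\sim\mathrm{Beta}(a,1)$ for $1<l<k$, and $v_k=1$.

A column is *active* if its variance comes from the slab. Let $\mathcal A$ be the set of active columns and $K^*=|\mathcal A|$. Column $k$ is never active, so $K^*\le k-1$.

We hold $k_0$, $k\ge k_0+2$ and all hyperparameters except $\theta_0$ fixed. Each $\mathcal A\subseteq\{1,\dots,k-1\}$ then has a fixed positive prior probability. The spike variance $\theta_0\ge0$ may depend on $n$. We assume $\limsup\theta_0<\lambda_0$, so that the spike is narrower than every true dimension.

## 4 Theoretical Guarantees

Posterior probabilities are written $\Pi(\cdot\mid A,Y)$, and their limits are in probability.

### 4.1 Inconsistency under a Fixed Spike Variance

**Theorem 1 (Reversal of Spike and Slab).** *Let $q=O(n)$ and $\liminf\theta_0>0$. Under $\mathbb P_0$,*
$$\Pi(K^*=k-1\mid A,Y)\to1 .$$
*Moreover, with posterior probability tending to one, the inactive column satisfies $|Z_k|^2\ge n\lambda_0/2$, while $k-k_0$ active columns satisfy $|Z_h|^2\le\sqrt n(\log n)^C$.*

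The estimated dimension thus reports the truncation level chosen by the analyst. The one column declared inactive carries a true dimension, and all the empty columns are declared active.

### 4.2 The Sharp Threshold

**Theorem 2 (Phase Transition in the Spike Variance).** *Let $q=O(n^{1/2-\epsilon})$ for some $\epsilon>0$. The following hold under $\mathbb P_0$.*

*(a) If $\liminf\theta_0/\theta_c>1$, then $\Pi(K^*=k-1\mid A,Y)\to1$.*

*(b) If $\limsup\theta_0/\theta_c<1$, then $\Pi(K^*=k_0\mid A,Y)\to1$, and for $1\le j\le k-1-k_0$,*
$$\theta_c\log\Pi(K^*=k_0+j\mid A,Y)\to-j\,b_\theta .$$

**Remark 1.** A superfluous dimension adds at least $n$ parameters, yet its penalty is only $b_\theta/\theta_c\asymp\sqrt n$. To leading order, this is minus the logarithm of the slab probability of $[0,\theta_c]$. The stick-breaking parameters do not enter.

**Remark 2.** Since $V_{ij}\le1/4$, we always have $\theta_c>2/\sqrt n$. Hence $\theta_0=c/\sqrt n$ is consistent for every admissible truth if $c<2$. If $c>2$, it fails when $\alpha_0=0$ and the entries of $Z_0$ are small enough. The simulations of Lv et al. (2025) use $\theta_0=0.1$ and $n\le300$. Because $2/\sqrt{300}>0.115$, they all lie below the threshold.

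### 4.3 Optimal Detection of a Weak Dimension

The mild penalty suggests that the posterior can see very faint structure. Let $\mathbb P^\tau$ be the law obtained by replacing $\Theta_0$ with $\Theta_0+u_0u_0^\top$, where $u_0\sim N(0,\tau I_n)$. The attributes are unchanged, and the true dimension is now $k_0+1$.

**Theorem 3 (Optimal Resolution).** *Assume the conditions of Theorem 2(b), and let $\tau/\theta_c\to t\in(0,\infty)$. The following hold under $\mathbb P^\tau$.*

*(a) If $t>1$, then $\Pi(K^*=k_0+1\mid A,Y)\to1$.*

*(b) If $t<1$, then $\Pi(K^*=k_0\mid A,Y)\to1$. In this case $\mathbb P^\tau$ is contiguous to $\mathbb P_0$, so no test separates them with vanishing errors.*

With $\theta_0=1/\sqrt n$, the posterior therefore has the same detection boundary as an oracle who knows $\Theta_0$ and $\tau$.

## 5 Conclusion

The spike variance determines what the COSS posterior estimates. A single quantity, $\theta_c$, gives the largest usable spike, the penalty per superfluous dimension and the weakest detectable dimension.

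Several questions remain. First, the critical case $\theta_0/\theta_c\to1$ is not covered. Second, Theorem 1 allows $q\asymp n$, but we have not located the threshold for that many attributes. Third, sparse networks and growing $k$ need further work. Finally, the results concern the exact posterior, and say nothing about how quickly a sampler reaches it.

# Supplementary Material: Theoretical Details and Proofs

## A.1 Preliminaries

Put $d=k_0+1$, $r=k-k_0$ and $X=[\mathbf 1,Z_0]$, with rows $x_i$. Let $W_{ij}=A_{ij}-p_{ij}$ and $W_{ii}=0$. We use the following notation.

- $|\cdot|$ is the Euclidean or Frobenius norm, $\|\cdot\|$ the operator norm, and $|\cdot|_\infty$ the largest row norm.
- The product $\circ$ and the root $\sqrt V$ are entrywise, and $\langle F,F'\rangle=\sum_{i<j}F_{ij}F'_{ij}$.
- $L,L_1,\dots$ are fixed powers of $\log n$. The symbols $\tilde O$ and $\tilde\Omega$ denote upper and lower bounds up to such a power.
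- "W.h.p." means with probability tending to one.

Write $Z=\Gamma\,\mathrm{diag}(\theta)^{1/2}$, with $\Gamma$ standard Gaussian under the prior. Let $\Pi_\theta$ be the prior given $\theta$, and let $\Pi_\mu=\int\Pi_\theta\,d\mu(\theta)$.

To cover all three theorems, let $\mathbb P_*$ have log-odds $\Theta_*=\Theta_0+u_0u_0^\top$, where $u_0$ is fixed, $|u_0|^2\le C\sqrt n$ and $|u_0|_\infty\le n^{-1/4}\log n$. For Theorems 1 and 2 we take $u_0=0$ and $\tau=0$. For Theorem 3 we condition on $u_0$, which satisfies these bounds w.h.p. Standard concentration bounds give $\mathbb P_*(\mathcal E)=1-O(n^{-3})$ for
$$\mathcal E=\{\|W\|\le C\sqrt n,\ |WX|_\infty\le\sqrt n\log^3n\}.$$

Let $\ell_*$ be the log-likelihood ratio relative to $\mathbb P_*$. If $\nu$ is a nonrandom measure on the parameters with total mass $|\nu|$, Markov's inequality gives
$$\int e^{\ell_*}d\nu\le n^3|\nu|\tag{1}$$
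with probability at least $1-n^{-3}$. Suppose also that, on the support of $\nu$, the squared errors of the natural parameters sum to at most $K$, where $K\ge\log n$. Jensen's inequality and a sub-Gaussian tail bound then give, with the same probability,
$$\int e^{\ell_*}d\nu\ge e^{-CK}|\nu|.\tag{2}$$

## A.2 Technical Lemmas

**Outline of proofs.**

1. Lemmas S1 and S2 show that the posterior has $k_0$ long columns and $r$ short ones. This suffices for Theorem 1.
2. Lemmas S3 and S4 integrate out $\alpha$ and the long columns.
3. Lemmas S5–S7 analyze the remaining likelihood on either side of $\theta_c$.
4. Lemma S8 restores the attributes.

### A.2.1 Global bounds

Let $\delta=\Theta-\Theta_0$ and $\delta^Y=\Theta^Y-\Theta_0^Y$. Put
$$\rho^2=\sum_{i<j}1\wedge\delta_{ij}^2+\sum_{i,j}1\wedge(\delta^Y_{ij})^2,\qquad \varpi=n^{-d(n+q)/2}.$$

**Lemma S1.** *Let $q=O(n)$ and $L\ge\log^2n$. There are parameter sets $\mathcal B_H$, indexed by the sets $H$ of $k_0$ columns, with the following properties.*

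*(a) For any probability measure $\mu$, the integral of $e^{\ell_*}d\Pi_\mu$ outside $\bigcup_H\mathcal B_H$ is at most $e^{-cnL}$, with probability $1-O(n^{-3})$.*

*(b) On $\mathcal B_H$ we have $\rho^2\le nL$ and $|\alpha|^2+|\Gamma|^2\le nL$. Some node set $\mathcal G$ with $|\mathcal G^c|\le n^{0.7}$ satisfies $|\delta_{\mathcal G\times\mathcal G}|^2\le4nL$. For $h\in H$ we have $|Z_h|^2\ge cn$, which improves to $(1-o(1))n\lambda_0$ if $|Z_{H^c}|^2=o(n)$.*

*(c) For every $\theta$,*
$$\Pi_\theta(\mathcal B_H)\le\varpi L^{Cn}\prod_{h\in H}(1\vee\theta_h)^{-0.4n}\prod_{h\notin H}(1\vee\sqrt n\theta_h)^{-0.4n}.$$

*(d) Let $\mu$ be a finite measure under which $\theta_h$ lies in a fixed compact subset of $(0,\infty)$ for $h\in H$. Suppose that $q\le\sqrt n$, or that $\theta_h\le1/n$ for $h\notin H$. Then w.h.p.*
$$\int e^{\ell_*}d\Pi_\mu\ge\varpi e^{-Cn}\int\prod_{h\notin H}(1\vee\sqrt n\theta_h)^{-n/2}d\mu .$$

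*Proof.* (a) Let $\mathcal X=[X,\alpha-\alpha_0,\Gamma]$. Define $\mathcal B$ by three conditions:

- $\rho^2\le nL$;
- $|\alpha|^2+|\Gamma|^2\le nL$;
- $\det(\mathcal X_{\mathcal G}^\top\mathcal X_{\mathcal G})\ge e^{-L}$ whenever $|\mathcal G^c|\le n^{0.7}$.

The sets $\mathcal B_H$ will partition $\mathcal B$. We repeatedly use the small-ball bound
$$\Pr\{|N(0,sI_m)-y|^2\le K\}\le\{eK/(ms)\}^{m/2}.\tag{3}$$
Apply (3) to the distance of each Gaussian column of $\mathcal X_{\mathcal G}$ from the span of the preceding columns. With a union bound over $\mathcal G$ and a chi-squared tail bound, this shows that the last two conditions fail with prior probability at most $e^{-cnL}$. Inequality (1) handles that region.

For the first condition, consider any fixed array of natural parameters. Its Hellinger affinity satisfies $\mathbb E_*e^{\ell_*/2}\le e^{Cn-c\rho^2}$. By Warren (1968), $m$ quadratic polynomials in $m'\le m$ variables have at most $(Cm)^{m'}$ sign patterns. Comparing all natural parameters with the grid $n^{-3}\mathbb Z\cap[-n,n]$ therefore divides the parameter space into at most $e^{Cn\log n}$ cells.

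On $\{\max|Y_{ij}|\le n\}$, clipping the natural parameters to $[-n,n]$ lowers $\ell_*$ by at most one. After clipping, $\ell_*$ and $\rho^2$ vary by $O(1)$ within a cell. A union bound gives $\ell_*\le Cn\log n-c\rho^2$ for all parameters simultaneously. This proves (a).

(b) We trim rows in the manner of Dunagan and Vempala (2004). Delete, one at a time, any row of $\mathcal X$ whose current leverage exceeds $n^{-2/3}$. Each deletion multiplies the Gram determinant by at most $1-n^{-2/3}$. On $\mathcal B$ the process therefore stops within $2Ln^{2/3}$ steps, leaving a set $\mathcal G$. Restrict all matrices to $\mathcal G$.

Every vector $y$ in the column span of $\mathcal X$ now satisfies $y_i^2\le n^{-2/3}|y|^2$. Applying this to the rows and columns of $\delta$ gives $|\delta_{ij}|\le n^{-2/3}|\delta|$. The diagonal is thus negligible, and $4\rho^2\ge\min(|\delta|^2,n^{4/3})$. Hence $|\delta|^2\le4nL$.

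Write $Z=\mathbf 1\xi^\top+Z_0M+Z^\perp$ with $X^\top Z^\perp=0$. Centering $\delta$ on both sides and separating orthogonal blocks yields
$$|MM^\top-I|=o(1),\qquad|Z^\perp M^\top|^2\le CL,\qquad|Z^\perp|^2\le C\sqrt{nL}.\tag{4}$$
By the Cauchy–Binet formula, $|\det M_H|\ge c$ for some $H$. The first such $H$ defines the partition. Then $\|M_H^{-1}\|\le C$, and every column satisfies $|Z_h|^2\ge(1-o(1))n\lambda_0|M_h|^2$. If $|Z_{H^c}|^2=o(n)$, then $M_HM_H^\top=I+o(1)$. This proves (b).

(c) The set is empty unless $\theta_h\ge c/L$ for $h\in H$. Fix one of the $e^{o(n)}$ possible sets $\mathcal G$, and put $n'=|\mathcal G|-d$. Under $\Pi_\theta$, the matrix $M$ and the columns of $Z^\perp$ are independent. By (3) and (4):

- each $h\notin H$ contributes a factor $1\wedge\{CL/(\sqrt n\theta_h)\}^{n'/2}$;
- given $M$ and those columns, each $Z_h^\perp$ with $h\in H$ lies in a ball of squared radius $CL$, and contributes $\{CL/(n\theta_h)\}^{n'/2}$;
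- given $Z$, the vector $\alpha$ lies in a ball of squared radius $CL$, and contributes $(CL/n)^{n'/2}$.

The part $\rho_j^2$ of $\rho^2$ due to attribute $j$ is at least $\min(|\delta^Y_{\cdot j}|^2,n^{2/3})$. The Gram determinant of $[\mathbf 1,Z_H]$ is at least $cn^d$. Integrating over $(\gamma_j,\beta_{jH})$ thus gives $Ee^{-\rho_j^2/L}\le C(L/n)^{d/2}$. By Markov's inequality, the attributes contribute at most $e^n(CL/n)^{dq/2}$. Multiplying these factors proves (c).

(d) Restrict $\alpha,Z_H,\gamma,B_H$ to lie entrywise within $n^{-1/2}$ of the truth. For $h\notin H$, require $|\beta_{jh}|\le1$ and $z_{ih}^2\le\theta_h\wedge n^{-1/2}$. This set has prior mass of the stated order, and (2) applies with $K=Cn$. ∎

Call $\theta$ *$H$-regular* if
$$\theta_h\in[1/L_1,L_1]\quad(h\in H),\qquad\theta_h\le L_1/\sqrt n\quad(h\notin H).$$
Suppose the marginal likelihood ratio is at least $\varpi e^{-Cn\log\log n}$. Lemma S1 with $L=\log^2n$, together with (1), then shows that for $L_1$ large enough, w.h.p.
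$$\Pi\Big(\bigcup_H\big(\mathcal B_H\cap\{\theta\text{ is }H\text{-regular}\}\big)\,\Big|\,\text{data}\Big)\ge1-e^{-n}.\tag{5}$$

**Lemma S2.** *Let $\theta_0\ge c/\sqrt n$ and fix $\epsilon>0$. The posterior probability that $K^*\le k-2$ and some inactive column has $|Z_h|^2\ge(1+\epsilon)n\theta_0$ is at most $e^{-c'n}$.*

*Proof.* Let $\phi_s$ be the $N(0,sI_n)$ density, and first take $h<k$. For such a column and $s/\theta_0\in[1+\epsilon/2,1+\epsilon]$, we have $\phi_s(Z_h)\ge e^{cn}\phi_{\theta_0}(Z_h)$. The slab gives this interval mass at least $e^{-C\sqrt n}$. Given $Z$ and the other labels, the odds that $h$ is inactive are therefore exponentially small.

If $K^*\le k-2$, some $h<k$ is inactive. Given $\mathcal A$, that column and column $k$ are exchangeable under the posterior, so the bound extends to column $k$. ∎

### A.2.2 Integrating out the true dimensions

In Lemmas S3–S7 we take $q=0$ and $\theta$ to be $H$-regular. Write
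$$\psi=[\alpha,Z_H],\qquad U=Z_{H^c},\qquad\vartheta=\theta_H,\qquad\eta=\theta_{H^c}.$$
Then $\Theta=\Theta(\psi)+UU^\top$. Let $u_i$ be the rows of $U$, and put $\psi_0=[\alpha_0,Z_0]$.

The Euclidean motions $g=(O,\xi)$ act by
$$g\psi=\big[\alpha-Z_H\xi-\tfrac12|\xi|^2\mathbf 1,\ (Z_H+\mathbf 1\xi^\top)O\big].$$
They preserve $\Theta(\psi)$ and Lebesgue measure. Let $\mathcal S$ be the space of matrices $\Delta=[\Delta_\alpha,\Delta_Z]$ with $\mathbf 1^\top\Delta_Z=0$ and $Z_0^\top\Delta_Z$ symmetric. Every $\psi$ has a representation
$$\psi=g(\psi_0+\Delta),\qquad\Delta\in\mathcal S,\qquad n|\Delta|^2\le C|\Theta(\psi)-\Theta_0|^2.\tag{6}$$
To see this, center $Z_H$ and rotate it optimally towards $Z_0$. Then
$$|\Theta(\psi)-\Theta_0|^2\ge2n|\Delta_\alpha|^2+|Z_HZ_H^\top-Z_0Z_0^\top|^2 .$$
By Lemma 5.4 of Tu et al. (2016), the last term is at least $2(\sqrt2-1)n\lambda_0|\Delta_Z|^2$. The same argument applies to any $n-o(n)$ nodes, after recentering $Z_0$ on them.

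**Lemma S3.** *There is $L_2\ge\log n$ such that, for any probability measure $\mu$ on $H$-regular variances, the posterior under $\Pi_\mu$ w.h.p. gives mass at least $1/2$ to the set where (6) holds with*
$$|\xi|\le L_2,\qquad|\Delta|_\infty\le L_2/\sqrt n,\qquad|\Gamma_{H^c}|_\infty\le L_2 .$$

*Proof. Step 1: a Frobenius bound.* The set used in Lemma S1(d) gives a marginal likelihood ratio of at least $e^{-\tilde O(n)}$. Let $\ell_{*j}$ be the part of $\ell_*$ coming from the edges at node $j$. The integral of $e^{\ell_*}$ over $\{\ell_{*j}<-nL\}$ has expectation at most $e^{-nL}$. For $L$ large, we may therefore assume the conclusions of Lemma S1(b) and $\min_j\ell_{*j}\ge-nL$.

Then $|U|^2=\tilde O(\sqrt n)$. Applying (6) on $\mathcal G$ gives a motion $g$ such that $\Delta=g^{-1}\psi-\psi_0$ has $|\Delta_{\mathcal G}|=\tilde O(1)$. For any node $j$,
$$\Theta_{ij}=x_i^\top\Delta_j+e_{ij},\qquad\sum_{i\in\mathcal G}|e_{ij}|\le\tilde O(n)+o(n)|\Delta_j|.$$
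The log-likelihood of an edge is at most $(W_{ij}\Theta_{ij}-|W_{ij}\Theta_{ij}|)/2\le0$. On $\mathcal E$ we have $|W_{ij}|\ge c$ for $i\ne j$, $\sum_{i\in\mathcal G}|x_i^\top\Delta_j|\ge cn|\Delta_j|$ and $\sum_{i\in\mathcal G}W_{ij}x_i=o(n)$. Hence
$$\ell_{*j}\le\tilde O(n)-cn|\Delta_j|,$$
which forces $|\Delta|_\infty=\tilde O(1)$.

All entries of $\Theta(\psi)-\Theta_0$ are thus $\tilde O(1)$. Together with $\rho^2\le nL$, this gives $|\Theta(\psi)-\Theta_0|^2=\tilde O(n)$. Applying (6) on all nodes, and using $n|\xi|^2\le|Z_H|^2$, we obtain
$$|\Delta|=\tilde O(1),\qquad|\xi|=\tilde O(1),\qquad|U|^2=\tilde O(\sqrt n).\tag{7}$$
With probability $1-O(n^{-3})$, these bounds have posterior mass $1-o(1)$.

*Step 2: leaving one node out.* Let $\Pi^{(i)}$ be the posterior given the edges not incident to $i$. By Step 1, it concentrates where the other nodes satisfy (7). Given $\theta$, node $i$ retains its prior. With conditional probability $e^{-\tilde O(1)}$ it satisfies $|g^{-1}\psi_i-\psi_{0i}|\le1/n$ and $|\Gamma_{i,H^c}|\le1$, and then $\sum_j(\Theta_{ij}-\Theta_{*ij})^2=\tilde O(1)$.

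Applying (2) conditionally on the other edges gives $\int e^{\ell_{*i}}d\Pi^{(i)}\ge e^{-L_3}$ for some $L_3\ge\log^2n$. For any parameter set $\mathcal C$, it follows that
$$\mathbb E_*[\Pi(\mathcal C\mid A)1_{\mathcal E}]\le O(n^{-3})+e^{L_3}\,\mathbb E_*\int_{\mathcal C}\mathbb P_\Theta\{|(WX)_i|\le\sqrt n\log^3n\}\,d\Pi^{(i)}.$$

First take $\mathcal C=\{|\Gamma_{i,H^c}|^2>6L_3\}$. Its $\Pi^{(i)}$-mass is $O(e^{-2L_3})$.

Next take the set where (7) holds, $|\Gamma_{i,H^c}|^2\le6L_3$ and $|\Delta_i|>L_2/\sqrt n$. There $\delta_{ij}=x_j^\top\Delta_i+e_{ij}$ with $\sum_je_{ij}^2=\tilde O(1)$. Under $\mathbb P_\Theta$, the mean of $(WX)_i$ in the direction of $\Delta_i$ is at least $cn(1\wedge|\Delta_i|)-\tilde O(\sqrt n)$. For $L_2$ large, Hoeffding's inequality bounds the integrand by $e^{-2L_3}$.

Summing both bounds over $i$ completes the proof. ∎

We next remove from $UU^\top$ the part that a change in $\psi$ can absorb. Put $T\Delta=\Delta X^\top+X\Delta^\top$, so that
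$$\Theta(\psi_0+\Delta)-\Theta_0=T\Delta+\Delta_Z\Delta_Z^\top .$$
On $\mathcal S$ we have $|T\Delta|^2\ge2n|\Delta_\alpha|^2+2|\Delta_ZZ_0^\top|^2$, and the diagonal contributes only $O(|\Delta|^2)$. Thus $\langle V\circ T\Delta,T\Delta\rangle\ge cn|\Delta|^2$.

For symmetric $F$ with zero diagonal, define $\Delta^F\in\mathcal S$ by
$$\langle V\circ T\Delta^F-F,\,T\Delta\rangle=0\quad\text{for all }\Delta\in\mathcal S .$$
The kernel of $T$ contains $X\Omega$ for every antisymmetric $\Omega$, so by a dimension count it is complementary to $\mathcal S$. The identity therefore holds for all $\Delta$. Its $i$th row reads
$$\Big(\sum_jV_{ij}x_jx_j^\top\Big)\Delta^F_i=(FX)_i-\sum_jV_{ij}x_jx_i^\top\Delta_j^F .$$
Coercivity and this row equation give, in turn,
$$|\Delta^F|\le C|FX|/n,\qquad|\Delta^F|_\infty\le C|FX|_\infty/n.\tag{8}$$

Set $\bar\Delta=-\Delta^{V\circ UU^\top}$ and $S_U=UU^\top+T\bar\Delta$. Then $S_U$ is the $V$-weighted orthogonal projection of $UU^\top$ away from the range of $T$.

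Let $\mathsf E_\eta$ average over $U=\Gamma_{H^c}\mathrm{diag}(\eta)^{1/2}$, with the entries of $\Gamma_{H^c}$ conditioned to $[-L_2,L_2]$. The conditioning event has probability $1-o(1)$. By (8), the entries of $\bar\Delta$ and $S_U$ are $\tilde O(n^{-1/2})$. Since $\max_j|\sum_iV_{ij}x_iu_{ih}|=\tilde O(n^{1/4})$ w.h.p., (8) also gives
$$|S_U-UU^\top|=\tilde O(1)\quad\text{w.h.p.}\tag{9}$$

Let $\ell(F)$ be the log-likelihood ratio of $\Theta_0+F$ against $\Theta_0$, and define
$$\Lambda(\eta)=\mathsf E_\eta\,e^{\ell(S_U)}.$$
Clearly $\mathbb E_0\Lambda(\eta)=1$. For fixed $\Gamma$, the matrix $S_U$ is linear in $\eta$ and has bounded rank. Hence, on $\mathcal E$,
$$\log\Lambda\ \text{ is }\tilde O(n^{3/2})\text{-Lipschitz in }\eta.\tag{10}$$

Let $\mathcal K=\{\Delta\in\mathcal S:|\Delta|_\infty\le L_4/\sqrt n\}$. Define the *local set* by
$$\psi=g(\psi_0+\Delta+\bar\Delta),\qquad\Delta\in\mathcal K,\qquad|\xi|\le L_2,\qquad\max_{i,\,h\notin H}|\Gamma_{ih}|\le L_2 .$$
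For $L_4$ large, it contains the set of Lemma S3. Let $m(\vartheta,\eta)=\int e^\ell d\Pi_\theta$, and let $m^{\rm loc}$ be the same integral over the local set.

**Lemma S4.** *There are a random $\mathcal I>0$, free of $\theta$, and a nonrandom $\bar\pi(\vartheta)>0$ such that, on $\mathcal E$ and for all regular $\theta$:*

*(a) $m^{\rm loc}(\vartheta,\eta)=\mathcal I\,\bar\pi(\vartheta)\,\Lambda(\eta)\,e^{\tilde O(\sqrt n)}$;*

*(b) for some random $\varepsilon_\theta\ge0$ with $\mathbb E_0\varepsilon_\theta\le e^{-n^{0.7}}$,*
$$e^{-n^{0.45}}\{\Lambda(\eta)-\varepsilon_\theta\}\le\frac{m^{\rm loc}(\vartheta,\eta)}{\mathcal I\,\bar\pi(\vartheta)}\le e^{n^{0.45}}\{\Lambda(\eta)+\varepsilon_\theta\}.$$

*Proof. Step 1: coordinates.* For $\Delta'\in\mathcal S$ with $|\Delta'|=\tilde O(1)$, the map $(g,\Delta')\mapsto g(\psi_0+\Delta')$ is injective, by uniqueness of the polar decomposition. By invariance, Lebesgue measure becomes $J(\Delta')\,dg\,d\Delta'$, with $dg$ Haar measure.

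Here $J$ is the determinant of the infinitesimal action followed by projection onto $\mathcal S^\perp$. This matrix has fixed size. Its singular values are of order $\sqrt n$ at $\Delta'=0$, and it changes by $O(|\Delta'|)$. Thus $J(\Delta')\asymp J(0)$.

Let $\pi_\vartheta$ be the Gaussian prior density of $\psi$. Then
$$\log\pi_\vartheta(g(\psi_0+\Delta'))=\log\pi_\vartheta(g\psi_0)+\mathrm{tr}(w^\top\Delta')+\tilde O(1),$$
where $w=w(g,\vartheta)$ has norm $\tilde O(\sqrt n)$. With $F=T\Delta+\Delta_Z\Delta_Z^\top$, put
$$\bar\pi(\vartheta)=\int_{|\xi|\le L_2}\pi_\vartheta(g\psi_0)\,dg,\qquad\mathcal I=J(0)\int_{\mathcal K}e^{\ell(F)}d\Delta .$$
Let $\nu$ be the probability measure on $\mathcal K$ with density proportional to $e^{\ell(F)}$.

*Step 2: expansion.* On the local set, $\delta=F+S_U+F'$, where $F'$ has bounded rank and $|F'|=\tilde O(|\bar\Delta|)$. Dropping $F'$ changes $\ell$ by $\tilde O(\sqrt n|\bar\Delta|)$. Let $V'_{ij}=V_{ij}(1-2p_{ij})$. Taylor's formula gives
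$$\ell(F+S_U)-\ell(F)-\ell(S_U)=-\langle V,F\circ S_U\rangle-\tfrac12\langle V',F\circ S_U\circ(F+S_U)\rangle+\tilde O(1).$$
The leading term $\langle V,T\Delta\circ S_U\rangle$ vanishes by construction. Replacing $S_U$ by $UU^\top$ in the other terms costs $\tilde O(\sqrt n|\bar\Delta|)$. The integrand of $m^{\rm loc}$ is therefore $J(0)\pi_\vartheta(g\psi_0)e^{\ell(F)+\ell(S_U)+\mathcal R}$, where
$$\begin{aligned}\mathcal R={}&\mathrm{tr}(w^\top\Delta)-\langle V,\Delta_Z\Delta_Z^\top\circ UU^\top\rangle\\&-\tfrac12\langle V',T\Delta\circ UU^\top\circ(T\Delta+UU^\top)\rangle+\tilde O(1+\sqrt n|\bar\Delta|).\end{aligned}$$
Entrywise bounds give $\mathcal R=\tilde O(\sqrt n)$, which proves (a).

*Step 3: cancellation.* Put $\tilde\Delta=\sqrt n\Delta$ and $\tilde u_i=n^{1/4}u_i$. The two inner products in $\mathcal R$ are finite sums of terms $n^{-3/2}\sum_jf'_j\sum_iK_{ij}f_i$. In each term, $K$ is bounded and nonrandom, $f'_j=\tilde O(1)$, and
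$$f_i\in\{\tilde u_{ib},\ \tilde\Delta_{ia}\tilde u_{ib},\ \tilde\Delta_{ia}\tilde u_{ib}\tilde u_{ib'}\}.$$
Call $(\Delta,U)$ *good* if the following are all at most $n^{0.9}$ in absolute value: these inner sums, the sums $\sum_iV_{ij}x_{ia}\tilde u_{ib}$, and $\mathrm{tr}(w^\top\tilde\Delta)$. For good pairs, (8) gives $|\bar\Delta|=\tilde O(n^{-0.1})$, and so $\mathcal R=\tilde O(n^{0.4})$.

Take $\varepsilon_\theta$ to be $e^{\tilde O(\sqrt n)}1_{\mathcal E}\mathsf E_\eta[e^{\ell(S_U)}\nu(\text{not good})]$, averaged over $g$ with weight $\pi_\vartheta(g\psi_0)$. The two inequalities in (b) follow, and it remains to bound $\mathbb E_0\varepsilon_\theta$.

On $\mathcal K$ we have $\ell(F)=\langle W,T\Delta\rangle-\frac12\langle V\circ T\Delta,T\Delta\rangle+\tilde O(\sqrt n)$. The corresponding Gaussian measure $\nu'$ on $\mathcal S$ has mean $\Delta^W$ and covariance at most $C/n$. By (8), $\nu'(\mathcal K)\ge1/2$ on $\mathcal E$. Hence $\nu\le e^{\tilde O(\sqrt n)}\nu'$.

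The factor $e^{\ell(S_U)}$ changes the law of $A$ to that with log-odds $\Theta_0+S_U$. Under this law, the mean of $W$ is within $\tilde O(1)$ of $V\circ S_U$ in Frobenius norm, and $\Delta^{V\circ S_U}=0$. By (8), the linear map $W\mapsto\sqrt n\Delta^W$ is bounded.

Given $U$, each goodness condition involving $\Delta$ concerns a linear form in $\tilde\Delta$ with coefficient norm $\tilde O(\sqrt n)$. Under the joint law of $A$ and $\Delta\sim\nu'$, this form has mean $\tilde O(\sqrt n)$ and sub-Gaussian variance $\tilde O(n)$. The forms involving only $U$ are centered with the same variance bound. Each of the $O(n)$ conditions thus fails with probability $e^{-\tilde\Omega(n^{0.8})}$, which proves (b). ∎

### A.2.3 The transition at $\theta_c$

**Lemma S5.** *Let $s\asymp n^{-1/2}$. Let $G$ be nonrandom and positive definite, with $\|G\|\le Cs$ and $G_{ii}=s\{1+\tilde O(n^{-1/2})\}$. Then, w.h.p. over $U$,*
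$$\lambda_{\max}\{G^{1/2}(V\circ UU^\top)G^{1/2}\}=s\,\eta_{\max}/\theta_c^2+o(1).$$

*Proof.* We may ignore the truncation of $U$. Let $(\lambda_l,o_l)$ be the eigenpairs of $V$. Since $V\circ UU^\top=\sum_h\mathrm{diag}(U_h)V\mathrm{diag}(U_h)$, the eigenvalues with $|\lambda_l|\le n^{0.9}$ contribute $\tilde O(n^{-0.1})$ in operator norm. At most $n^{0.2}$ eigenvalues remain, and their eigenvectors satisfy $|o_l|_\infty\le\sqrt n/|\lambda_l|\le n^{-0.4}$.

Their contribution is $\sum_{h,l}\lambda_ly_{hl}y_{hl}^\top$, where $y_{hl}=G^{1/2}(U_h\circ o_l)$. Let $\Sigma$ be the Gram matrix of these vectors. Each entry of $\Sigma$ is a Gaussian quadratic form with standard deviation $\tilde O(n^{-1.4})$. Its mean is within $\tilde O(n^{-1.5})$ of the corresponding entry of $\Sigma_0=\mathrm{diag}(s\eta_h)$.

Hence w.h.p. $\|\Sigma-\Sigma_0\|=\tilde O(n^{-1.2})$, and so $\|\Sigma^{1/2}-\Sigma_0^{1/2}\|=\tilde O(n^{-0.6})$. The nonzero eigenvalues of the contribution are those of $\Sigma^{1/2}\mathrm{diag}(\lambda_l)\Sigma^{1/2}$. These lie within $\tilde O(n^{-0.1})$ of the numbers $s\eta_h\lambda_l$. ∎

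Let $N=(N_{ij})_{i<j}$ be standard Gaussian, and let $Q_\eta$ be the law of $N+\sqrt V\circ S_U$. Put
$$\Phi_\eta=\log(dQ_\eta/dQ_0),\qquad D(\eta',\eta)=\mathrm{KL}(Q_{\eta'}\,\|\,Q_\eta),\qquad\eta^*=(\tau,0,\dots,0).$$

**Lemma S6.** *The following hold uniformly over $\eta\in[0,L_1/\sqrt n]^r$.*

*(a) W.h.p. under $\mathbb P^\tau$, $\ \log\Lambda(\eta)-\log\Lambda(\eta^*)=-D(\eta^*,\eta)+\tilde O(\sqrt n)$.*

*(b) If $\theta_c\vee\eta_{\max}$ and $\theta_c\vee\tau$ differ by a factor of at least $1+\epsilon$, then $D(\eta^*,\eta)=\tilde\Omega(n)$.*

*(c) For $0<t\le1$, $\ t\,\frac{d}{dt}D(0,t\eta)\ge\tilde\Omega(1)\,D(0,t\eta)$.*

*Proof.* Standard and truncated Gaussians satisfy a logarithmic Sobolev inequality with constant one, and so do their products (Bakry et al., 2014, Chapter 5). The map $(N,\Gamma_{H^c})\mapsto N+\sqrt V\circ S_U$ is $\tilde O(1)$-Lipschitz. Therefore
$$\mathrm{KL}(Q\,\|\,Q_\eta)\le\tilde O(1)\,E_Q|\nabla\log(dQ/dQ_\eta)|^2,\tag{11}$$
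and 1-Lipschitz functions are sub-Gaussian under $Q_\eta$ with variance $\tilde O(1)$.

(a) By Taylor's formula, $\log\Lambda(\eta)=\Phi_\eta(W/\sqrt V)+\tilde O(\sqrt n)$. For $j\le3$, the $j$th derivative of $\Phi_\eta$ in one coordinate is a cumulant of an entry of $\sqrt V\circ S_U$, and so is $\tilde O(n^{-j/2})$.

Given $u_0$, the entries of $W/\sqrt V$ are independent and bounded, with variances $1+\tilde O(n^{-1/2})$. By (9), their mean array is w.h.p. within $\tilde O(1)$ of $\sqrt V\circ S_{u_0}$. Lindeberg's replacement method (as in Chatterjee, 2005) and the bounded differences inequality give
$$\Phi_\eta(W/\sqrt V)=E_N\Phi_\eta(N+\sqrt V\circ S_{u_0})+\tilde O(\sqrt n).$$
The expectation is an $\tilde O(\sqrt n)$-Lipschitz function of the standardized, truncated $u_0$. It is therefore within $\tilde O(\sqrt n)$ of $E_{Q_{\eta^*}}\Phi_\eta$.

Both concentration bounds fail with superpolynomially small probability, and all terms are polynomially Lipschitz in $\eta$. A grid gives uniformity. Subtracting the case $\eta=\eta^*$ proves (a).

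(b) View $\Xi=\sqrt V\circ N$ as a symmetric matrix. For $s=\varsigma\theta_c$ with $\varsigma\in[\varsigma_0,\varsigma_1]\subset(0,1)$, let
$$M_s=s^{-1}I+s\,\mathrm{diag}(V\mathbf 1).$$
This diagonal correction is the one used by Pak et al. (2023).

We use the spectral inclusion theorem of Bandeira et al. (2023, Section 2.1), combined with Lehner's formula as stated there. For independent centered Gaussian entries with variances $V_{ij}\le1$, a diagonal matrix $M$ and a positive vector $w$, they give
$$\lambda_{\max}(\Xi-M)\le\max_i\{w_i^{-1}+(Vw)_i-M_{ii}\}+\tilde O(n^{1/4})$$
outside an event of superpolynomially small probability.

Let $v$ be the Perron vector of $V$, scaled to have entries in $[c,1]$. Take $w=s(\mathbf 1+\epsilon'v)$ with $\epsilon'$ small. The $i$th term of the maximum is then at most $-s^{-1}\epsilon'v_i(1-\varsigma^2-\epsilon')$. Thus $M_s-\Xi\succeq c\sqrt nI$.

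Let $G=(M_s-\Xi)^{-1}$, and let $G^{(i)}$ be the corresponding inverse with node $i$ removed. Then $|G^{(i)}|=O(1)$ and $\sum_{j\ne i}|G_{jj}-G^{(i)}_{jj}|\le\|G\|$. Schur's formula and concentration of Gaussian quadratic forms give
$$G_{ii}^{-1}=s^{-1}-\sum_jV_{ij}(G_{jj}-s)+\tilde O(1).$$
Consequently $x=\max_i|G_{ii}-s|/(sv_i)$ satisfies
$$x\le\varsigma^2(1+x)x+\tilde O(n^{-1/2}).$$
By a grid, this holds simultaneously on $[\varsigma_0,\varsigma_1]$. So $x\le(1-\varsigma_1^2)/2$ implies $x=\tilde O(n^{-1/2})$. At a small enough $\varsigma_0$, a Neumann series gives $x\le C\varsigma_0$. By continuity, $x=\tilde O(n^{-1/2})$ throughout the interval, and Lemma S5 applies conditionally on $N$.

Now choose $\varsigma$ so that $\theta_c/\varsigma$ is $\sqrt{1+\epsilon}$ times the smaller of $\theta_c\vee\eta_{\max}$ and $\theta_c\vee\tau$. The function $f(y)=\lambda_{\max}(\sqrt V\circ y-M_s)$ is 1-Lipschitz. By (9), it w.h.p. equals $\lambda_{\max}(V\circ UU^\top-G^{-1})+\tilde O(1)$.

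Lemma S5 shows that w.h.p. $f\le-c\sqrt n$ under one of $Q_\eta,Q_{\eta^*}$, and $f\ge c\sqrt n$ under the other. By concentration, the sign that is typical under $Q_{\eta^*}$ has $Q_\eta$-probability $e^{-\tilde\Omega(n)}$. The data processing inequality gives (b).

(c) With $\tilde S=\sqrt V\circ S_U$,
$$D(0,t\eta)=-E_N\log\mathsf E_\eta\exp\{t\langle N,\tilde S\rangle-t^2\langle\tilde S,\tilde S\rangle/2\}.$$
Gaussian integration by parts yields $t\frac d{dt}D(0,t\eta)=E_N|\nabla\Phi_{t\eta}(N)|^2$. Now apply (11) at $t\eta$ with $Q=Q_0$. ∎

**Lemma S7.** *Let $U$ have at most $r$ columns, with $\eta_{\max}\le(1-\epsilon)\theta_c$. Let $F_U$ have entries $\tilde O(n^{-1/2})$, with $|F_U-UU^\top|=\tilde O(1)$ w.h.p. Let $\mathbb P_U$ have log-odds $\Theta_*+F_U$.*

*(a) If $\mathsf E_\eta\mathbb P_U(\mathcal F_n)\le e^{-n^{0.2}}$, then $\mathbb P_*(\mathcal F_n)\to0$.*

*(b) If $u_0=0$ and $F_U=UU^\top$, then $\mathsf E_\eta\mathbb P_U$ is contiguous to $\mathbb P_0$.*

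*Proof.* Let $a_U$ be the change in the edge means, divided by the standard deviations under $\mathbb P_*$. Then $a_U=\sqrt V\circ UU^\top+e_U$, with $|e_U|=\tilde O(1)$ w.h.p. In case (b), w.h.p. $|e_U|\le C\sum_i|u_i|^4=O(1)$.

Let $\mathcal T$ be the set of $U$ on which these bounds and the bound on $|F_U-UU^\top|$ hold, together with $|U|^2\le C\sqrt n$ and $\lambda_{\max}(V\circ UU^\top)\le1/\theta_c$. By Lemma S5 with $G=sI$, its probability tends to one. Define $R=\mathsf E_\eta[1_{\mathcal T}\,d\mathbb P_U/d\mathbb P_*]$. For independent $U$ and $U'$,
$$\mathbb E_*\Big[\frac{d\mathbb P_U}{d\mathbb P_*}\frac{d\mathbb P_{U'}}{d\mathbb P_*}\Big]\le e^{\langle a_U,a_{U'}\rangle}.$$

Put $\varrho=\langle V\circ UU^\top,U'U'^\top\rangle$. For $U\in\mathcal T$ and $0\le t\le1+\epsilon$, integrating over $U'$ gives
$$\mathsf E_\eta e^{t\varrho}\le2\prod_h\det(I-t\eta_hV\circ UU^\top)^{-1/2}\le C.$$
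Indeed, each matrix $t\eta_hV\circ UU^\top$ has zero trace, bounded Frobenius norm and largest eigenvalue at most $1-\epsilon^2$. The same formula bounds every fixed exponential moment of $\langle\sqrt V\circ e_U,U'U'^\top\rangle$ and of its mirror image.

Let $\mathrm{Av}$ average over independent draws from the measure proportional to $1_{\mathcal T}\,d\mathbb P_U/d\mathbb P_*$ times the law of $U$. Hölder's inequality gives
$$\mathbb E_*\big[R^2\,\mathrm{Av}(1+e^{\epsilon\varrho/2})\big]\le e^K,\qquad K=\tilde O(1).$$
In case (b) we have $K=O(1)$, and contiguity follows from the Cauchy–Schwarz inequality.

For (a) we adapt an argument of Talagrand (2003, Section 2.2). By the Paley–Zygmund, Markov and Jensen inequalities, there is an event $\mathcal C$ of probability at least $ce^{-K}$ on which $R\ge1/2$ and $\mathrm{Av}\,\varrho=\tilde O(1)$.

The function $\log R$ is convex in $A\in[0,1]^{\binom n2}$, with gradient $\mathrm{Av}\,F_U$. Since $\mathrm{Av}\,\varrho=\langle V\circ\mathrm{Av}\,UU^\top,\mathrm{Av}\,UU^\top\rangle$, this gradient has norm $\tilde O(1)$ on $\mathcal C$. The convex set $\mathcal D=\{\log R\le-n^{0.1}\}$ is therefore at distance $\tilde\Omega(n^{0.1})$ from $\mathcal C$.

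Talagrand's (1995) inequality for a convex set $\mathcal D$ states that
$$\mathbb P_*(\mathcal C)\,\mathbb P_*(\mathcal D)\le e^{-\mathrm{dist}(\mathcal C,\mathcal D)^2/4}.$$
Thus $\mathbb P_*(\mathcal D)\to0$. Finally, $\mathbb P_*(\mathcal F_n)\le\mathbb P_*(\mathcal D)+e^{n^{0.1}}\mathsf E_\eta\mathbb P_U(\mathcal F_n)\to0$. ∎

**Lemma S8.** *Let $\mathcal L$ be the union over $H$ of the local sets with $H$-regular $\theta$. For any event $\mathcal C$ determined by $\mathcal A$, w.h.p.*
$$e^{-\tilde O(q+1)}\,\Pi(\mathcal C\cap\mathcal L\mid A)\le\Pi(\mathcal C\mid A,Y)\le e^{\tilde O(q+1)}\,\frac{\Pi(\mathcal C\mid A)}{\Pi(\mathcal L\mid A)}.$$

*Proof.* Under the true law, $Y$ is independent of $A$. We may therefore apply (1) and (2) to the attribute likelihood, with $\Pi(\cdot\mid A)$ as the prior.

On $\mathcal L$, restrict $(\gamma_j,\beta_{jH},\beta_{jH^c})$ to lie within $1/n$ of $(\gamma_{0j}-\xi^\top\beta_{0j},\,O^\top\beta_{0j},\,0)$ for every $j$. This has conditional prior probability $e^{-\tilde O(q)}$ and makes $|\delta^Y|^2=\tilde O(q)$. In Bayes' formula, bound one of the two integrals by (1) and the other by (2) on this restricted set. The two choices give the two inequalities. ∎

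## A.3 Proof of Theorem 1 (Reversal of Spike and Slab)

Apply Lemma S1(d) with $\mathcal A=\{1,\dots,k-1\}$, $k\in H$ and $\theta_h\le1/n$ for $h\notin H$. The slab gives $[0,1/n]$ mass $e^{-O(n)}$. The marginal likelihood ratio is therefore at least $\varpi e^{-Cn}$, and (5) holds.

On the event in (5), each column outside $H$ has variance less than $\theta_0$. It is thus active, and its squared norm is $\tilde O(\sqrt n)$. In particular $k\in H$. By Lemma S1(b), the columns in $H$ satisfy
$$|Z_h|^2\ge(1-o(1))n\lambda_0\ge(1+\epsilon)n\theta_0$$
for some $\epsilon>0$. Since column $k$ is inactive, Lemma S2 excludes $K^*\le k-2$. ∎

## A.4 Proof of Theorem 2(a) (Above the Threshold)

By passing to subsequences, it suffices to treat three cases. Let $C_0$ be a large constant.

*Case 1: $\theta_0$ is bounded away from zero.* Theorem 1 applies.

*Case 2: $\theta_0\to0$ and $\sqrt n\theta_0\ge\log^{C_0}n$.* Take $k-1$ active columns, $r-1$ of them with variance at most $1/n$. Lemma S1(d) bounds the marginal likelihood ratio below by $\varpi e^{-Cn}(\sqrt n\theta_0)^{-n/2}$.

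On $\{K^*\le k-2\}$, Lemma S2 lets us assume that all inactive columns have squared norm $o(n)$. At least two columns of variance $\theta_0$ then lie outside $H$. By Lemma S1(a), (c) and (1), this event contributes at most
$$\varpi(\log n)^{Cn}(\sqrt n\theta_0)^{-0.8n}+e^{-cn\log^2n}.$$
This is negligible for large $C_0$.

*Case 3: $(1+\epsilon)\theta_c\le\theta_0\le n^{-1/2}\log^{C_0}n$.* Consider first the posterior given $A$ alone. The lower bound of Case 2 gives (5). For $H$-regular $\theta$, all columns in $H$ are active. Let $\bar\pi$ be the integral of $\bar\pi(\vartheta)$ against $k_0$ slabs over $[1/L_1,L_1]^{k_0}$.

Let $\hat\eta$ maximize $\Lambda$ on $[0,L_1/\sqrt n]^r$ subject to $\eta_1=\eta_2=\theta_0$. By Lemmas S3 and S4(a), and by symmetry in the columns, the regular part of $\{K^*\le k-2\}$ has unnormalized mass at most
$$\mathcal I\,\bar\pi\,\Lambda(\hat\eta)\,e^{\tilde O(\sqrt n)}.\tag{12}$$

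We now shrink the variances. Let $1-t\in[n^{-0.1},2n^{-0.1}]$. Let $\eta_1=\eta_2=t\theta_0$, and let $\eta_h-t\hat\eta_h\in[n^{-0.75},2n^{-0.75}]$ for $h\ge3$. Lemma S6(b) and (c) give $D(0,\hat\eta)-D(0,t\hat\eta)=\tilde\Omega(n^{0.9})$. By Lemma S6(a), (10) and Lemma S4(a),
$$m(\vartheta,\eta)\ge\mathcal I\,\bar\pi(\vartheta)\,\Lambda(\hat\eta)\,e^{\tilde\Omega(n^{0.9})}.$$

Column $k$ must keep variance $\theta_0$, so we transfer its shrinkage to another column. Put $\theta'=t\theta_0/(2-t)$. Then
$$\phi_{t\theta_0}(y)\phi_{t\theta_0}(y')=\{t(2-t)\}^{-n/2}\big\{\phi_{\theta_0}(y)\phi_{\theta'}(y')\cdot\phi_{\theta'}(y)\phi_{\theta_0}(y')\big\}^{1/2}.$$
Since $t(2-t)=1-(1-t)^2$, the Cauchy–Schwarz inequality and symmetry give
$$m(\vartheta,\eta)\le e^{Cn^{0.8}}\,m(\vartheta,\theta_0,\theta',\eta_3,\dots,\eta_r).$$

As $t$ and $\eta$ vary, $(\theta',\eta_3,\dots,\eta_r)$ covers a set of slab probability at least $e^{-Cn^{0.75}}$. The mass of $\{K^*=k-1\}$ therefore exceeds (12) by a factor $e^{\tilde\Omega(n^{0.9})}$. Hence w.h.p. $\Pi(K^*\le k-2\mid A)\le e^{-n^{0.8}}$.

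By (5) and Lemma S3, $\Pi(\mathcal L\mid A)\ge1/3$. Lemma S8 transfers the conclusion to the joint posterior. ∎

## A.5 Proofs of Theorems 2(b) and 3 (Below the Threshold)

We treat $\tau=0$ and $\tau/\theta_c\to t>1$ together. Let $R_\tau=d\mathbb P^\tau/d\mathbb P_0$ and $\bar\tau=\theta_c\vee\tau$. For any statistic $\zeta\ge0$, a change of measure gives
$$\mathbb P^\tau(\zeta>nR_\tau\mathbb E_0\zeta)\le1/n.\tag{13}$$

Consider first the posterior given $A$ alone. Lemma S1(d) with $\mathcal A=H$ gives (5), and regularity implies $K^*\ge k_0$.

Let $\mu_j$ be the product of $j$ slabs restricted to $[0,L_1/\sqrt n]$ and $r-j$ point masses at $\theta_0$. Put $w_j=\int\Lambda\,d\mu_j$. By Lemmas S3 and S4(b) and by (13), the regular part of $\{K^*=k_0+j\}$ w.h.p. has unnormalized mass between the two values
$$\mathcal I\,\bar\pi\,e^{\pm2n^{0.45}}\big(w_j\pm ne^{-n^{0.7}}R_\tau\big).\tag{14}$$
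The same bounds hold for its intersection with $\mathcal L$.

*Upper bounds.* By Lemma S6 and (13), the region $\eta_{\max}>(1+\epsilon)\bar\tau$ contributes at most $e^{-\tilde\Omega(n)}R_\tau$ to $w_j$. The slab gives $[0,x]$ mass $\exp\{-(b_\theta+o(1))/x\}$ as $x\to0$. Apply (13) to the remaining region, using $\mathbb E_0\Lambda=1$. Since $\epsilon$ is arbitrary,
$$w_j\le R_\tau\exp\{-(jb_\theta+o_P(1))/\bar\tau\}.\tag{15}$$
When $t>1$, Lemma S6 also gives $w_0\le e^{-\tilde\Omega(n)}R_\tau$, because $\theta_0<\theta_c$.

*Lower bounds for $\tau=0$.* Let $\eta$ have $j$ coordinates equal to $(1-\epsilon)\theta_c$ and the rest equal to $\theta_0$. Put $\mathcal F_n=\{\Lambda(\eta)<e^{-n^{0.3}}\}$. Then $\mathbb E_0[\Lambda(\eta)1_{\mathcal F_n}]\le e^{-n^{0.3}}$. Lemma S7(a) with $F_U=S_U$ gives $\mathbb P_0(\mathcal F_n)\to0$.

By (10), the resulting lower bound on $\Lambda$ extends to a cube of side $n^{-2}$ around $\eta$. Hence (15) is an equality for every $j$. Combining this with (14), (5) and Lemma S8, where $\tilde O(q+1)=o(\sqrt n)$, proves Theorem 2(b).

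*Lower bound for $t>1$.* Let $\eta=(\tau,\theta_0,\dots,\theta_0)$ and $\mathcal F_n=\{\Lambda(\eta)<e^{-n^{0.3}}R_\tau\}$. Again $\mathbb E_0[\Lambda(\eta)1_{\mathcal F_n}]\le e^{-n^{0.3}}$. The left side is the probability of $\mathcal F_n$ under the log-odds $\Theta_0+S_{u_0}+S_U$, averaged over the truncated $u_0$ and over $r-1$ columns $U$ of variance $\theta_0$.

By Markov's inequality, w.h.p. over $u_0$ the average over $U$ is at most $e^{-n^{0.2}}$. In view of (9), Lemma S7(a) applies with $F_U=S_{u_0}-u_0u_0^\top+S_U$. It gives $\mathbb P^\tau(\mathcal F_n)\to0$. By (10),
$$w_1\ge R_\tau\exp\{-(b_\theta+o_P(1))/\tau\}.$$
Thus $j=1$ dominates every other value in (14) by a factor $e^{c\sqrt n}$. Lemma S8 now proves Theorem 3(a).

Finally, if $t<1$, Lemma S7(b) shows that $\mathbb P^\tau$ is contiguous to $\mathbb P_0$. Theorem 3(b) then follows from Theorem 2(b). ∎
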